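# The Worst-Case Power Loss of QR Precoding under Per-Antenna Power Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper determines how much extra power QR precoding (zero-forcing dirty-paper coding) needs to reach the sum capacity of a Gaussian multi-antenna broadcast channel with per-antenna average power constraints. The worst case is taken over all channel matrices of rank at most $r$ and all signal-to-noise ratios. The answer depends on the number $T$ of precoders that may be time-shared: the power factor is $\Theta(1+\log r/\log(T+1))$. With unrestricted time sharing, the factor $e$ (4.34 dB) suffices for every channel, and no smaller constant does. It is achieved by a determinantal user schedule computed from the dual multiple-access channel. With a single precoder, the factor $1+\frac12+\dots+\frac1r$ suffices, and logarithmic growth is unavoidable. This growth is caused by the per-antenna constraints: under a sum power constraint, a single precoder needs only the factor $e$.**

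## I. Introduction

Consider a base station with $n$ antennas that serves $K$ single-antenna users over the real Gaussian broadcast channel

$$Y_k=h_k^\top X+Z_k,\qquad k=1,\dots,K. \tag{1}$$

The matrix $H=[h_1,\dots,h_K]^\top$ is fixed and known, and each $Z_k$ has unit variance. Each antenna has its own limit on average power:

$$\mathbf E\,X(i)^2\le P_i,\qquad i=1,\dots,n. \tag{2}$$

Let $P=\operatorname{diag}(P_1,\dots,P_n)\succ0$, and let $C(P)$ be the sum capacity. Logarithms are natural, and the factor $\frac12$ is dropped from all rates.

A *QR precoder* is an ordered list of distinct users $k_1,\dots,k_N$ with beams $w_1,\dots,w_N$ such that

$$h_{k_i}^\top w_j=0\qquad\text{for } i<j. \tag{3}$$

The remaining interference is removed by dirty-paper coding [1]. The sum rate is $\sum_j\log(1+(h_{k_j}^\top w_j)^2)$, and the transmit covariance is $\sum_jw_jw_j^\top$. The definition includes every precoder obtained by QR factorization of a scaled submatrix of $H^\top$.

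Under a sum power constraint, QR precoding [2] [3] is known to be asymptotically optimal at low signal-to-noise ratio (SNR), and also at high SNR if $H$ has full row rank [2] [4]. It has been analyzed for random channels with many users [5] and in the large-system limit [6]. Lan and Yu [7] adapted it to (2) at high SNR by scaling the channel with the least favorable noise of their dual multiple-access channel. Later work optimizes the beams under (2) for a given list of users [8] [9]. We are not aware of an earlier bound on the power loss that holds for every channel at every SNR.

The prescription of [7] raises a question. The dual noise is tuned to all the users at once, whereas a QR precoder serves only a linearly independent subset of them. Can one subset, or a few, make good use of every amplifier?

To make this precise, let $R_T(P)$ be the supremum of the sum rates obtained by time sharing among at most $T$ QR precoders, with arbitrary time fractions and with (2) imposed on the time average. Let $\gamma_T(r)$ be the infimum of all $\gamma$ such that $R_T(\gamma P)\ge C(P)$ for every $P$ and every channel of rank at most $r$.

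We prove three results. First, $n+1$ precoders reach the sum capacity with $e$ times the power, and this constant is optimal. Second, a single precoder needs at most the harmonic number $1+\frac12+\dots+\frac1r$, and at most $e$ if the constraint is on the sum power. Finally, uniformly in $r$ and $T$,

$$\gamma_T(r)=\Theta\!\left(1+\frac{\log r}{\log(T+1)}\right). \tag{4}$$

Thus, the worst-case loss stays bounded exactly when the number of precoders grows at least as a power of the rank.

The closest mathematical precedent is Nikolov's rounding of D-optimal designs [10]. It implies the factor $e$ in the limit of infinite SNR under a sum power constraint. The sharpness of the corresponding volume bound goes back to Pełczyński and Szarek [11]. We also use an expectation formula for determinantal sampling [12] and a coupling theorem of Borcea, Brändén and Liggett [13]. Our lower bound uses a channel built on a tree, as do known examples that separate discrepancy from determinant bounds (see [14]).

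## II. User Selection via Duality

Our starting point is the duality theorem of [7] [15]:

$$C(P)=\max_{\Sigma_x}\ \inf_{\Sigma_z}\ \log\frac{|H^\top\Sigma_xH+\Sigma_z|}{|\Sigma_z|}. \tag{5}$$

Here $\Sigma_x=\operatorname{diag}(\sigma_k)\succeq0$ and $\Sigma_z=\operatorname{diag}(q_i)\succ0$, with $\operatorname{tr}\Sigma_x=\operatorname{tr}(\Sigma_zP)=1$. This section shows that a solution of (5) also provides a user schedule.

*Theorem 1:* For every $H$ and $P$, we have $R_{n+1}(eP)\ge C(P)$. No constant smaller than $e$ works for all channels, even if any number of precoders is allowed and the constraints (2) on them are relaxed to their sum.

We first put (5) in a normal form, which is used throughout the paper. Assume $H\ne0$ and fix a maximizing $\Sigma_x$. Delete the users with $\sigma_k=0$, and then the antennas whose columns are zero. This leaves the infimum unchanged. It can only lower the rank, and our upper bounds increase with the rank, so we let $r$ denote the rank after deletion.

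The objective now tends to infinity as any $q_i\to0$, so a minimizer $\Sigma_z\succ0$ exists. Put

$$A=\Sigma_z^{-1/2}H^\top\Sigma_xH\Sigma_z^{-1/2},\qquad S=A(I+A)^{-1}.$$

Stationarity in $q_i$ gives $(\Sigma_z^{-1/2}S\Sigma_z^{-1/2})_{ii}=\tau P_i$ for a multiplier $\tau$. Multiplying by $q_i$ and summing shows that $\tau=\operatorname{tr}S$.

Now multiply both $\Sigma_x$ and $\Sigma_z$ by $\tau$. This leaves $A$ unchanged and makes the diagonal of $\Sigma_z^{-1/2}S\Sigma_z^{-1/2}$ equal to that of $P$. Then replace each $h_k$ by $\Sigma_z^{-1/2}h_k$ and each beam $w$ by $\Sigma_z^{1/2}w$. In the new coordinates,

$$A=\sum_k\sigma_kh_kh_k^\top,\qquad \sum_k\sigma_k=\operatorname{tr}S=\tau,\qquad C=\log|I+A|, \tag{6}$$

and *any schedule whose average covariance is $\preceq\gamma S$ meets the per-antenna limits $\gamma P$.*

Write $a_1\ge\dots\ge a_r>0$ for the nonzero eigenvalues of $A$, and $s_j=a_j/(1+a_j)$ for those of $S$. The number $\tau=\sum_js_j$ is an effective number of streams.

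All our precoders are assembled from the following construction. Given a matrix $F$ with $n$ rows, let $g_k=F^\top h_k$ and $B=F^\top AF$. For a set $J$ of users, let $D_J$ be the Gram determinant of $\{g_k:k\in J\}$, with $D_\emptyset=1$. Let $\Pi_J$ be the orthogonal projector onto the span of these vectors.

If $D_J>0$, order $J$ in any way and take the QR factorization of $[g_{k_1},\dots,g_{k_N}]$. Let $u_j$ be the orthonormal columns and $d_j$ the squared diagonal entries of the triangular factor. The beams $w_j=\sqrt{p_j}\,Fu_j$ satisfy (3) and have power gains $p_jd_j$. Also, $\prod_jd_j=D_J$. If all $p_j$ equal $p$, the covariance is $pF\Pi_JF^\top$.

Put $\sigma^J=\prod_{k\in J}\sigma_k$. By the Cauchy–Binet formula, $c_j=\sum_{|J|=j}\sigma^JD_J$ is the $j$th elementary symmetric function of the eigenvalues of $B$. Hence

$$\pi(J)=\sigma^JD_J\,/\,|I+B| \tag{7}$$

is a probability distribution on sets of users.

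*Lemma 1:* Let $J\sim\pi$ and $\rho=\operatorname{tr}B(I+B)^{-1}$. Then

$$\mathbf E\,\Pi_J=B(I+B)^{-1},\qquad \mathbf E|J|=\rho, \tag{8}$$

$$\mathbf E\log D_J\ \ge\ \log|I+B|+\rho\log\frac{\rho}{e\tau}. \tag{9}$$

*Proof:* Identity (8) is a form of [12, Theorem 1]. To verify it, adjoin a vector $x$ of weight one to the $g_k$. Cauchy–Binet gives

$$|I+B+xx^\top|=\sum_J\sigma^JD_J\big(1+x^\top(I-\Pi_J)x\big).$$

The left side equals $|I+B|\,(1+x^\top(I+B)^{-1}x)$. Since $x$ is arbitrary, (8) follows.

Inequality (9) is trivial if $\rho=0$, with the convention $0\log0=0$. Otherwise let $z=\rho/\tau$. By Jensen's inequality,

$$\mathbf E\log\frac{z^{|J|}\sigma^J}{\pi(J)}\le\log\prod_k(1+z\sigma_k)\le\rho .$$

Substituting (7) gives (9). □

*Proof of Theorem 1:* Take $F=I$, so that $B=A$ and $\rho=\tau$. Serve each set $J$ for a fraction $\pi(J)$ of the time, with power $p=e$ per stream. By (8), the average covariance is exactly $eS$. By (9), the average rate is at least

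$$\mathbf E\sum_j\log(e\,d_j)=\tau+\mathbf E\log D_J\ge C.$$

Now maximize the rate over the time fractions of these precoders. This is a linear program with $n$ power constraints and one normalization, so it has an optimal solution with at most $n+1$ nonzero fractions.

For the converse, return to the original coordinates. Let $H$ have rank $n$, and let $P=\beta I$. Taking $\Sigma_x=I/K$ in (5) and using $|\Sigma_z|\le(n\beta)^{-n}$ gives

$$C(\beta I)\ge n\log(n\beta)+\log|H^\top H/K|.$$

Consider any QR precoder, and discard its streams of zero gain. The remaining users form a linearly independent set $J$. By (3), stream $j$ has gain at most $d_j\|w_j\|^2$, where $d_j$ is computed with $F=I$. For $0<\nu\le d$,

$$\max_{p\ge0}\,[\log(1+pd)-\nu p]=\log\frac{d}{e\nu}+\frac\nu d.$$

There are finitely many lists. So, for all small $\nu$, every precoder satisfies

$$\text{rate}-\nu\cdot\text{power}\le\log D_{\max}+n\log\frac1{e\nu}+O(\nu),$$

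where $D_{\max}=\max_{|J|=n}D_J$. Average over time and set $\nu=1/(\gamma\beta)$. Any schedule of total power at most $\gamma n\beta$ then has rate at most $n\log(\gamma\beta)+\log D_{\max}+o(1)$ as $\beta\to\infty$. Reaching the sum capacity for all $\beta$ therefore requires

$$\gamma\ge n\,|H^\top H/K|^{1/n}\,D_{\max}^{-1/n}. \tag{10}$$

Let $K=n^3$, and let $H$ have independent standard Gaussian entries. Since $\mathbf E\|H^\top H/K-I\|_F^2=n(n+1)/K\to0$, we have $|H^\top H/K|^{1/n}\to1$ in probability.

For $|J|=n$, the variable $D_J$ is a product of independent chi-squared variables with $1,\dots,n$ degrees of freedom. Hence $\mathbf ED_J^{\,m}\le((n+2m)!)^m$ for every integer $m\ge1$. Take $m=\lceil\sqrt n\,\rceil$ and apply Markov's inequality to $\sum_JD_J^m$. With probability at least $\frac12$,

$$D_{\max}^{1/n}\le(2K^n)^{1/(mn)}\,((n+2m)!)^{1/n}=(1+o(1))\,n/e.$$

So there are channels for which the right side of (10) is at least $e-o(1)$. □

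In each time slot, the schedule applies the QR factorization to rows of the equivalent channel $H\Sigma_z^{-1/2}$ of [7]. An individual slot need not meet the per-antenna limits. It is the distribution (7) that meets them on average.

## III. QR Precoding without Time Sharing

A single precoder must meet all $n$ limits by itself. This section bounds the cost of that requirement.

*Theorem 2:* Let $H$ have rank at most $r$.

(a) Under per-antenna constraints, $R_1(\gamma P)\ge C(P)$ for

$$\gamma=\min\Big\{\sum_{j=1}^r\frac1j,\ \ 4\log\Big(1+\frac r\tau\Big)\Big\},$$

where $\tau$ is the effective number of streams in (6).

(b) Under a sum power constraint, a single QR precoder reaches the sum capacity with $e$ times the power. No smaller constant works for all channels.

The proof needs one list of users whose initial segments have large determinants, in a weighted sense.

*Lemma 2:* Suppose $B$ has rank $r$, and let $\theta_1\ge\dots\ge\theta_r\ge\theta_{r+1}=0$. There is an ordered list of $r$ users with

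$$\sum_{j=1}^r\theta_j\log d_j\ \ge\ \sum_{j=1}^r(\theta_j-\theta_{j+1})\log\frac{j!\,c_j}{\tau^j}. \tag{11}$$

*Proof:* Let $\pi_j(J)=\sigma^JD_J/c_j$ be the law (7) conditioned on $|J|=j$. For $J_j\sim\pi_j$, Jensen's inequality gives

$$\mathbf E\log D_{J_j}=\log c_j-\mathbf E\log\frac{\sigma^{J_j}}{\pi_j(J_j)}\ge\log c_j-\log\sum_{|J|=j}\sigma^J\ge\log\frac{j!\,c_j}{\tau^j}.$$

We use the following result. A distribution proportional to the principal minors of a positive semidefinite matrix is strongly Rayleigh. For such a distribution, if the sizes $j$ and $j+1$ both have positive probability, the two conditional laws can be coupled so that the smaller set is contained in the larger [13, Proposition 3.5 and Theorem 4.19]; see also [16, Proposition 2.3].

Composing these couplings gives a random chain $J_1\subset\dots\subset J_r$ with $J_j\sim\pi_j$. List the users in the order in which they enter the chain. The left side of (11) is then $\sum_j(\theta_j-\theta_{j+1})\log D_{J_j}$. Its mean is at least the right side, so some chain satisfies (11). □

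*Proof of Theorem 2:* Concavity of the logarithm gives, for $x>0$ and $0<\theta<1$,

$$\log(1+x)\ge\theta\log\frac x\theta-(1-\theta)\log(1-\theta). \tag{12}$$

(a) Take $F=S^{1/2}$ and $p_j=\gamma$. The covariance is then $\preceq\gamma S$ for every list. The nonzero eigenvalues of $B$ are $s_ja_j$, so $c_j\ge\prod_{i\le j}s_ia_i$. Lemma 2 with $\theta_j=s_j$, followed by summation by parts, yields a list with

$$\sum_js_j\log d_j\ge\sum_js_j\log\frac{j\,s_ja_j}{\tau}.$$

Apply (12) with $x=\gamma d_j$ and $\theta=s_j$. Since $a_j=s_j/(1-s_j)$ and $C=-\sum_j\log(1-s_j)$, the rate is at least

$$C+\sum_js_j\log\frac{\gamma\,j\,s_j}{\tau}. \tag{13}$$

Jensen's inequality with the weights $s_j/\tau$ gives

$$\sum_js_j\log\frac{\tau}{j\,s_j}\le\tau\log\sum_{j=1}^r\frac1j.$$

So (13) is at least $C$ when $\gamma$ is the harmonic number.

For the second value of $\gamma$, the same inequality gives

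$$\sum_js_j\log\frac{\tau}{(j+\tau)s_j}\le\tau\log\sum_{j=1}^r\frac1{j+\tau}\le\tau\log\log\Big(1+\frac r\tau\Big).$$

Moreover, because $s_j\le1$ and $\sum_js_j=\tau$,

$$\sum_js_j\log\Big(1+\frac\tau j\Big)\le\int_0^\tau\log\Big(1+\frac\tau x\Big)dx=\tau\log4.$$

Adding these two bounds shows that (13) is at least $C$ when $\gamma=4\log(1+r/\tau)$.

(b) With total power $P_0$, the sum capacity is the maximum of $\log|I+H^\top\Sigma_xH|$ over diagonal $\Sigma_x\succeq0$ of trace $P_0$ [17]. At a maximizer, put $A=H^\top\Sigma_xH$ and $\tau=\operatorname{tr}A(I+A)^{-1}$, and let $r$ be the rank of $A$. Multiply each $\sigma_k$ by $\tau/P_0$ and each $h_k$ by $\sqrt{P_0/\tau}$. Then (6) holds, and the power budget becomes $\tau$.

Take $F=I$. Under (7), define $\theta_j=\Pr\{|J|\ge j\}$ and $f_j=\Pr\{|J|=j\}=c_j/|I+A|$. Use the list of Lemma 2 with powers $p_j=e\theta_j$. The total power is $e\,\mathbf E|J|=e\tau$. By (12) and (11), the rate is at least

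$$\sum_j\theta_j\log(e\,d_j)\ \ge\ \tau+C+\sum_{j=0}^rf_j\log\frac{f_j}{\tau^j/j!}\ \ge\ \tau+C-\log\sum_{j=0}^r\frac{\tau^j}{j!}\ \ge\ C.$$

Sharpness follows from the converse in Theorem 1, because relaxing (2) to its sum can only increase the capacity. □

The harmonic bound is 1.8 dB for $r=2$, 3.2 dB for $r=4$ and 6.8 dB for $r=64$. The second bound in (a) shows that a large loss is possible only when $\tau$ is much smaller than $r$.

## IV. QR Precoding with $T$ Time Slots

We now show that the logarithmic growth in Theorem 2 is necessary, and find the rate at which time sharing removes it.

*Theorem 3:* For all $r\ge1$,

$$\gamma_T(r)\ \ge\ \frac{\log r}{4\log(3T+2)}\qquad\text{for }T\ge1, \tag{14}$$

$$\gamma_T(r)\ \le\ 1890\left(1+\left\lceil\frac{\log 8r}{\log T}\right\rceil\right)\qquad\text{for }T\ge2. \tag{15}$$

Together with Theorem 2(a) and the trivial bound $\gamma_T(r)\ge1$, this proves (4). The constant in (15) has not been optimized.

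*Proof of (14):* Let $b=3T+2$ and $L=\lfloor\log r/\log b\rfloor$. Take the complete $b$-ary tree of depth $L$. Its nodes are the antennas, and its $K=b^L\le r$ leaves are the users. Let $h_k$ be the indicator vector of the $L+1$ nodes on the path from the root to leaf $k$. Give a node $v$ at depth $|v|$ the power $P_v=\epsilon b^{-|v|}$.

The beams $\sqrt{\epsilon/K}\,h_k$, one for each user, meet these limits exactly. Treating interference as noise gives

$$C(P)\ge\epsilon(L+1)^2-O(\epsilon^2)\qquad\text{as }\epsilon\to0. \tag{16}$$

Now fix any $T$ QR precoders. In precoder $t$, the *owner* of a node is the first listed user in its subtree, if there is one. The nodes owned by a user form a path that ends at that user's leaf. Let $i_t(v)$ be the number of strict ancestors of $v$ that have the same owner as $v$, with $i_t(v)=0$ if $v$ has no owner. Assign to antenna $v$ the price

$$q_v=\max_t2^{\,i_t(v)}.$$

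We claim that every stream of every precoder satisfies

$$(h_{k_j}^\top w_j)^2\le3\sum_vq_v\,w_j(v)^2. \tag{17}$$

The first user owns its entire path, on which $i_t$ takes the values $0,1,\dots,L$. The sum of $1/q_v$ over this path is at most 2, so (17) follows from Cauchy–Schwarz.

For $j>1$, let $u$ be the parent of the highest node owned by $k_j$, and let $k'$ be the owner of $u$. This user precedes $k_j$, so (3) gives $h_{k_j}^\top w_j=(h_{k_j}-h_{k'})^\top w_j$. The vector $h_{k_j}-h_{k'}$ has entries $\pm1$ on two paths and is zero elsewhere. One is the path owned by $k_j$, where $i_t$ takes consecutive values starting at 0. The other is the path of $k'$ strictly below $u$, where $i_t$ takes consecutive values starting at 1 or more. The sum of $1/q_v$ over both paths is at most $2+1$. Cauchy–Schwarz again gives (17).

Next we bound the prices. A node at depth $\ell-i$ has at most one descendant at depth $\ell$ with the same owner. Hence, for each $t$, at most a fraction $b^{-i}$ of the nodes at depth $\ell$ have $i_t(v)\ge i$. A union bound over $t$ gives

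$$b^{-\ell}\sum_{|v|=\ell}q_v\le1+T\sum_{i\ge1}2^{i-1}b^{-i}=1+\frac T{b-2}=\frac43.$$

Use $\log(1+x)\le x$, sum (17) over the streams, and average over time. Whatever the time fractions, a schedule within the limits $\gamma P$ has rate at most $3\gamma\sum_vq_vP_v$. Thus

$$R_T(\gamma P)\le4\gamma\epsilon(L+1). \tag{18}$$

Comparing (16) with (18) and letting $\epsilon\to0$ gives $\gamma_T(r)\ge(L+1)/4$, which implies (14). □

For the upper bound, we divide the spectrum of $A$ into bands of ratio $T$. Within a band, one slot may use up to about $T$ times the average power in any direction. Later slots then avoid the directions that have been used heavily.

*Proof of (15):* Work in the normal form (6). Let $L=\lceil\log(8r)/\log T\rceil$ and $\lambda=15(L+1)$, and set

$$\kappa_0=\tfrac16,\qquad\kappa_1=\min\{\tfrac16,2\tau\},\qquad\kappa_{\ell+1}=\kappa_\ell/T\quad(\ell\ge1).$$

Let $\mathcal E_0$ be spanned by the eigenvectors of $A$ with $a_i\ge\frac16$. For $1\le\ell\le L$, let $\mathcal E_\ell$ be spanned by those with $\kappa_{\ell+1}\le a_i<\kappa_\ell$, and let $m_\ell$ be the sum of these eigenvalues. Put

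$$m=\sum_{\ell=1}^Lm_\ell,\qquad C_0=\sum_{a_i\ge1/6}\log(1+a_i),\qquad\rho_0=\sum_{a_i\ge1/6}s_i.$$

A nonzero eigenvalue below $\frac16$ satisfies $a_i\le\frac76s_i<2\tau$, so it is below $\kappa_1$. The eigenvalues in no band are therefore below $\kappa_{L+1}\le\tau/(4r)$, and their sum is at most $\tau/4$. Hence

$$C\le C_0+m+\tau/4,\qquad\tfrac34\tau\le\rho_0+m. \tag{19}$$

*Construction.* We build $T$ random precoders in succession, each used for a fraction $1/T$ of the time. Each precoder is built in stages $\ell=0,\dots,L$. A stage chooses a matrix $F$ and a power $p$, draws $J$ from (7), and appends these users and their beams to the list. We write $\Pi_{\mathcal V}$ for the orthogonal projector onto a subspace $\mathcal V$.

In stage 0, the columns of $F$ are an orthonormal basis of $\mathcal E_0$, and $p=e\lambda$.

For each $\ell\ge1$, we keep a load matrix $\Gamma_\ell\succeq0$ on $\mathcal E_\ell$. It starts at zero and is carried from one precoder to the next. In stage $\ell$, let $\mathcal W\subseteq\mathcal E_\ell$ be spanned by the eigenvectors of $\Gamma_\ell$ with eigenvalue at most 2. Let $\mathcal V$ consist of the vectors in $\mathcal W$ that are orthogonal to $A^{1/2}h_k$ for every user $k$ already on the current list. If $\mathcal V=\{0\}$, the stage is empty.

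Otherwise, choose an orthonormal basis matrix $U$ of $\mathcal V$ such that $\Theta=(U^\top A^2U)^{1/2}$ is diagonal. Then $(\kappa_\ell/T)I\preceq\Theta\preceq\kappa_\ell I$. Take

$$F=A^{1/2}U(\kappa_\ell\Theta)^{-1/2},\qquad p=36\lambda\kappa_\ell^2 .$$

The columns of $F$ are orthogonal to the channels of all users already listed, so (3) is preserved. Also, $B=\Theta/\kappa_\ell\preceq I$. The covariance of this stage is $36\lambda A^{1/2}GA^{1/2}$, where

$$G=\kappa_\ell\,U\Theta^{-1/2}\Pi_J\Theta^{-1/2}U^\top.$$

We then add $G/T$ to $\Gamma_\ell$. Since $\Pi_J\preceq I$ and $\mathbf E\,\Pi_J\preceq B$,

$$G\preceq T\,\Pi_{\mathcal V},\qquad\mathbf E[G\mid\text{past}]\preceq\Pi_{\mathcal V}. \tag{20}$$

*Power.* By (20), each increment of $\Gamma_\ell$ is $\preceq\Pi_{\mathcal W}$. The definition of $\mathcal W$ and induction give $\Gamma_\ell\preceq3\Pi_{\mathcal E_\ell}$ at all times. So the time-averaged covariance of stage $\ell\ge1$ is

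$$\preceq108\lambda\,A\Pi_{\mathcal E_\ell}\preceq126\lambda\,S\Pi_{\mathcal E_\ell}.$$

That of stage 0 is $\preceq e\lambda\Pi_{\mathcal E_0}\preceq7e\lambda\,S\Pi_{\mathcal E_0}$. Thus *every* realization has average covariance $\preceq126\lambda S$.

*Rate.* Fix one of the $T$ precoders. Let $\rho_\ell$ be the value of $\rho$ in its stage $\ell$; for $\ell=0$ this agrees with the definition above. Put $y_\ell=6\kappa_\ell\rho_\ell$ and $\phi(y)=y\log(\lambda y/\tau)$. By Lemma 1, stage 0 has expected rate at least $C_0+\phi(y_0)$.

In stage $\ell\ge1$, put $\omega=6\kappa_\ell\le1$. Concavity gives

$$\log(1+pd_j)\ge\omega\log(1+\lambda\omega d_j)\ge\omega\log(\lambda\omega d_j).$$

Now use Lemma 1 and $\log|I+B|\ge\rho_\ell$. Given the past, the expected rate of the stage is at least $\phi(y_\ell)$. Since $\phi$ is convex, the precoder has expected rate at least

$$C_0+Y\log\frac{15Y}{\tau},\qquad\text{where }Y=\sum_{\ell=0}^L\mathbf Ey_\ell. \tag{21}$$

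It remains to bound $Y$ from below. For $\ell\ge1$, the bound $B\preceq I$ gives $\rho_\ell\ge\operatorname{tr}\Theta/(2\kappa_\ell)$. Each diagonal entry of $\Theta$ is $\|Au\|\ge u^\top Au$ for a column $u$ of $U$. Therefore

$$y_\ell\ge3\operatorname{tr}(\Pi_{\mathcal V}A)\ge3\operatorname{tr}(\Pi_{\mathcal W}A)-3\kappa_\ell N_\ell,$$

where $N_\ell$ is the number of users already on the list.

By (20), $\mathbf E\Gamma_\ell\preceq\Pi_{\mathcal E_\ell}$ at all times. Since $\Pi_{\mathcal W}\succeq\Pi_{\mathcal E_\ell}-\Gamma_\ell/2$, we obtain $\mathbf E\operatorname{tr}(\Pi_{\mathcal W}A)\ge m_\ell/2$. By (8), $\mathbf EN_\ell=\sum_{i<\ell}\mathbf Ey_i/(6\kappa_i)$. Hence

$$\mathbf Ey_\ell\ge\frac32m_\ell-\frac12\sum_{i<\ell}\frac{\kappa_\ell}{\kappa_i}\,\mathbf Ey_i.$$

Because $T\ge2$, the sum $\sum_{\ell>i}\kappa_\ell/\kappa_i$ is at most 2 for $i=0$ and at most 1 for $i\ge1$. Summing over $\ell\ge1$ gives

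$$y_0+\frac32\sum_{\ell\ge1}\mathbf Ey_\ell\ge\frac32m,$$

so $Y\ge m$. Also, $Y\ge y_0=\rho_0$. By (19), it follows that $Y\ge3\tau/8$ and $C\le C_0+\frac53Y$.

Since $\log(45/8)>\frac53$, the expression (21) is at least $C$. This holds for each of the $T$ precoders, so some realization has time-averaged rate at least $C$. Its power factor is at most $126\lambda=1890(L+1)$. □

## V. Extensions

The results can also be read as rate guarantees at equal power. For $\gamma\ge1$, we have $\log(1+x/\gamma)\ge\gamma^{-1}\log(1+x)$. Hence $R_T(\gamma P)\ge C(P)$ implies $R_T(P)\ge C(P)/\gamma$. Conversely, (16) and (18) bound the ratio of rates directly. So the worst-case ratio $C(P)/R_T(P)$ also has the order given in (4). In particular, the low-SNR optimality of a single QR precoder, which holds under a sum power constraint, fails by an unbounded factor under per-antenna constraints.

The upper bounds extend to receivers with several antennas. In that case, (5) holds with a block-diagonal $\Sigma_x$ [7] [15]. Let each receiver apply the orthogonal matrix that diagonalizes its block of a maximizing $\Sigma_x$, and treat each rotated output as a separate user. By (5), the resulting single-antenna system has sum capacity at least $C(P)$. It has the same rank, so the upper bounds of Theorems 1–3 apply to it.

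The restriction to sum capacity cannot be removed. Take $n=1$, $h_1^2=P$ and $h_2=1$. Superposition coding with unit power for user 1 gives each user the rate $\log P-O(1)$ as $P\to\infty$. A QR precoder serves only one user at a time. With any fixed power factor, matching these rates would require a time fraction of $\frac12-o(1)$ for user 1 and $1-o(1)$ for user 2. So no constant power factor covers the entire capacity region.

## VI. Conclusion

This paper bounds the power that QR precoding needs to reach the sum capacity of any Gaussian broadcast channel with per-antenna constraints. The dual multiple-access channel provides both the channel scaling and a determinantal user schedule, and together they achieve the optimal universal factor $e$. With $T$ precoders, the worst-case factor for rank $r$ is $\Theta(1+\log r/\log(T+1))$, whereas one precoder achieves $e$ under a sum power constraint. The leading constant in $\gamma_1(r)$ remains open; our bounds place it between $1/(4\log5)$ and 1. It also remains open to construct the list of Lemma 2 efficiently, since our proof shows only that it exists.
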